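# Differentially Private Wasserstein Gradients Without Slicing

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients of the one-dimensional loss $W_2^2$ have sensitivity $O(1/n)$ to a single data point, which allows private training with *sliced* Wasserstein objectives. We show that slicing is unnecessary when the data are matched to a Gaussian or compactly supported log-concave law. The gradient of the exact, unregularized loss $W_2^2$ in $\mathbb R^d$ then has sensitivity $O(\log n/n)$, with explicit dimension-free constants and no regularity assumption on the data. This rate is optimal for every such law and every $d\ge3$. We obtain the same upper rate for generators with regular, not necessarily log-concave, output laws. The results follow from two stability theorems for optimal transport in total variation: a dimension-free weak-type $(1,1)$ inequality for transport onto a log-concave measure, and a log-Lipschitz $L^1$ bound for Brenier maps onto arbitrary bounded targets. The second identifies the sharp total variation exponent for these maps.

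## 1 Introduction

Private learning [2, 4] usually proceeds by adding noise to gradients. The noise is proportional to their *sensitivity*, the largest change that one individual can cause. For an average of $n$ losses the sensitivity is of order $1/n$, so privacy becomes cheap as the sample grows.

Wasserstein losses are not averages, since replacing one point can change where all the others are sent. Rodríguez-Vítores, Lalanne and Loubes [1] proved that on the real line the gradient of $W_2^2$ nevertheless has sensitivity $O(1/n)$. Their proof relies on sorting, so in higher dimension they replace $W_2$ by its sliced surrogate.

This leaves open whether one can learn privately with the Wasserstein distance itself. Against a fixed finite target sample, the sensitivity need not decay at all, even in the plane (Appendix A). In autoencoders and generative models, however, the intended target is a continuous public law. We therefore study
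$$\mathscr L(\theta)=W_2^2(g_\theta\#P_{\mathbf X},\,h_\theta\#\zeta),\qquad \theta\in\mathbb R^p,\tag{1}$$
where $P_{\mathbf X}$ is the empirical measure of private data $\mathbf X=(x_1,\dots,x_n)$, $\zeta$ is a public noise law, and $g_\theta,h_\theta$ take values in $\mathbb R^d$.

### 1.1 Contributions

**1) The sensitivity of exact Wasserstein gradients.** Let the encoder outputs be bounded by $M$ and its Jacobians by $L_1$. Let the prior be standard Gaussian, or log-concave and supported in the unit ball. In every dimension, the sensitivity is at most
$$L_1\,\frac{4M+45\log(en)}{n}$$
(Theorem 5.1). For each fixed prior in dimension $d\ge3$, the rate $\log n/n$ is attained (Theorem 5.2).

**2) Two stability theorems.** Modifying a fraction $\tau$ of an arbitrary distribution moves the transport ranks of the remaining points by $O(\tau\log(1/\tau))$ on average (Theorem 4.1). For bounded distributions, the quantile map obeys a bound of the same order in $L^1$ (Theorem 4.2).

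**3) Private training with guarantees.** Noisy gradient descent on the exact Wasserstein penalty achieves its usual finite-sum rate, up to a logarithm. The gradients can be computed to the required accuracy in polynomial time (Section 6).

### 1.2 Related Work

**Privacy and optimal transport.** The closest work is [1]. Other approaches privatize random projections [5], clip the gradients of an entropic loss [6], or estimate smooth transport maps [7]. We know of no earlier sensitivity bound of order $n^{-1+o(1)}$ for the gradient of (1) when $d\ge2$.

**Stability of transport.** Following [8, 9], Mérigot [10] proved the sharp $W_1^{1/4}$ stability of Brenier maps in $L^2$. The sharp $W_2^{1/3}$ bound for log-concave sources was obtained in [11–14]. For neighboring datasets these results give $n^{-1/4}$ at best. The linear bound of Bansil and Kitagawa [15] grows with the number of atoms and is vacuous here. González-Sanz et al. [16] study infinitesimal contamination of regular densities.

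Kolesnikov [17] bounds the $L^2$ distance between maps onto a strongly log-concave measure by a relative entropy. Infinitesimal estimates of the same kind underlie the one-third theorems; see [12] and [14, Lemma 9]. Our Lemma B.1 is a Hellinger version of these inequalities, and we do not claim its idea as new. On its own it gives sensitivity $n^{-1/2}$.

**Borrowed techniques.** We reach $\log n/n$ through a nonlinear obstacle problem for the Kantorovich functional. It is inspired by the linear obstacle decomposition that Ouyang, Spector and Stockdale [18] use for Riesz transforms. The logarithmic test function in Theorem 4.2 is in the spirit of estimates for elliptic equations with measure data [19]. The lower bound uses hierarchical Laguerre tessellations, as studied in [20].

## 2 Differential Privacy

Two datasets are neighbors, written $\mathbf X\sim\mathbf X'$, if they differ in one entry up to a permutation. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(\mathbf X)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathbf X')\in S)+\delta$ for all neighbors and all measurable $S$. The sensitivity of a query $G$ is
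$$\Delta_2G=\sup_{\mathbf X\sim\mathbf X'}|G(\mathbf X)-G(\mathbf X')|.$$
Here $|\cdot|$ denotes the Euclidean norm, and $\|\cdot\|$ will denote the spectral norm.

**Lemma 2.1** (Gaussian mechanism and composition [3]). *Answer $T$ adaptive queries of sensitivity at most $\Delta$ with independent noise $\mathcal N(0,T\Delta^2\mu^{-2}I)$. The result is $\mu$-GDP: it is $(\varepsilon,\delta(\varepsilon))$-DP for all $\varepsilon\ge0$, where $\delta(\varepsilon)=\Phi(-\frac\varepsilon\mu+\frac\mu2)-e^\varepsilon\Phi(-\frac\varepsilon\mu-\frac\mu2)$ and $\Phi$ is the standard normal CDF.*

## 3 Wasserstein Gradients

All measures on $\mathbb R^d$ have finite second moment, and $Q$ always has a density. By Brenier's theorem, each $P$ has a unique optimal plan $\pi_P$ with $Q$. It is the law of $(U,Z)$, where $Z\sim Q$, $U=T_P(Z)$, and $T_P$ is the gradient of a convex function. Set
$$R_P(u)=\mathbb E[Z\mid U=u].$$
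As in [21], we call $T_P$ the *quantile map* and $R_P$ the *rank map*. If $P$ has a density, then $Z=R_P(U)$ almost surely.

Assume that $g_\theta,h_\theta$ are $C^1$ in $\theta$, and that the Jacobian $\mathcal J_\theta h_\theta(y)$ is locally bounded in $\theta$, uniformly in $y$. Fix $\theta$ and write $u_i=g_\theta(x_i)$, $P=\frac1n\sum_i\delta_{u_i}$ and $Q=h_\theta\#\zeta$. Define
$$G_\theta(\mathbf X)=\frac2n\sum_{i=1}^n\mathcal J_\theta g_\theta(x_i)^{\top}\big(u_i-R_P(u_i)\big)+2\int\mathcal J_\theta h_\theta(y)^{\top}\big(h_\theta(y)-T_P(h_\theta(y))\big)\,d\zeta(y).\tag{2}$$

**Proposition 3.1.** *There is a differentiable $F\ge\mathscr L$ with $F(\theta)=\mathscr L(\theta)$ and $\nabla F(\theta)=G_\theta(\mathbf X)$. In particular, $G_\theta=\nabla\mathscr L(\theta)$ wherever $\mathscr L$ is differentiable.*

Our bounds apply to (2) whether or not $\mathscr L$ is differentiable. We use two classes of targets.

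**Definition 3.2.** A log-concave measure $Q=e^{-V}dz$ has *scale $s$* if either

- $Q$ is centered and $V-|z|^2/(2s^2)$ is convex, or
- $Q$ is supported in the closed ball $B(0,s)$.

**Definition 3.3.** A measure $Q$ is *regular* if $\Theta^{-1}Q_0\le Q\le\Theta Q_0$ for some $\Theta\ge1$, where $Q_0$ is the standard Gaussian or the uniform law on a bounded connected Lipschitz domain $\Omega$.

The standard Gaussian and the uniform law on the unit ball, which is the prior used in [1], are regular and have scale $1$.

## 4 Stability of Optimal Transport in Total Variation

On the line, two distribution functions differ by at most the total variation distance. The next theorem is a multivariate counterpart of this fact.

**Theorem 4.1** (Ranks). *Let $Q$ be log-concave with scale $s$. Let $P,P'$ be arbitrary, with $\tau=\mathrm{TV}(P,P')$. There is a coupling of $(U,Z)\sim\pi_P$ and $(U',Z')\sim\pi_{P'}$ such that $\mathbb P(U\ne U')=\tau$ and, for all $t>0$,*
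$$\mathbb P\big(U=U',\ |Z-Z'|>t\big)\le\tau\,\psi(t),\qquad \psi(t):=\min\Big\{\frac{18s}{t},\frac{40s^2}{t^2}\Big\}.\tag{3}$$
*Consequently,*
$$\mathbb E\big[|Z-Z'|\,\mathbf 1_{U=U'}\big]\le18\,s\,\tau\log(e/\tau).\tag{4}$$

When $P$ and $P'$ have densities, (3) gives the weak-type $(1,1)$ inequality
$$(P\wedge P')\{|R_P-R_{P'}|>t\}\le 18s\,\mathrm{TV}(P,P')/t.$$

**Theorem 4.2** (Quantiles). *Let $Q$ be regular. Let $P,P'$ be supported in $B(0,M)$, with $\tau=\mathrm{TV}(P,P')$. Then*
$$\|T_P-T_{P'}\|_{L^1(Q)}\le C_Q\,M\,\tau\log(e/\tau),$$
*where $C_Q$ depends only on $Q_0$ and $\Theta$. If $Q_0$ is Gaussian and $P+P'$ is supported on $N\le\infty$ points, one may take $C_Q=C(\Theta)\sqrt{\min\{d,\log 2N\}}$.*

**Remark 4.3 (Sharp exponents).** Since $|T_P-T_{P'}|\le2M$, Theorem 4.2 gives $\|T_P-T_{P'}\|_{L^r(Q)}\lesssim M(\tau\log(e/\tau))^{1/r}$ for $1\le r<\infty$. Moving mass $\tau$ between the atoms $\pm Me_1$ gives $2M\tau^{1/r}$, so the exponent $1/r$ is optimal. In $L^2$, this raises the total variation exponent implied by [10] from $1/4$ to $1/2$, up to the logarithm.

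## 5 Private Wasserstein Gradients in Any Dimension

**Theorem 5.1.** *Let $n\ge2$. Assume that, at the parameter $\theta$ and for all $x,y$:*

*(i) $|g_\theta(x)|\le M$, $\|\mathcal J_\theta g_\theta(x)\|\le L_1$ and $\|\mathcal J_\theta h_\theta(y)\|\le L_2$;*

*(ii) if $L_1>0$, then $Q$ is log-concave with scale $s$;*

*(iii) if $L_2>0$, then $Q$ is regular.*

*Then, with $C_Q$ as in Theorem 4.2 for $N=n+1$,*
$$\Delta_2G_\theta\le L_1\,\frac{4M+45\,s\log(en)}{n}+2L_2\,C_Q\,M\,\frac{\log(en)}{n}.$$

The case $L_2=0$ is an encoder matched to a fixed prior. The case $L_1=0$ is a generator fitted to private data, and it requires no log-concavity.

**Theorem 5.2** (The logarithm is necessary). *Let $d\ge3$, and let $Q$ be a fixed prior whose density is positive and continuous at some point. There is $c_Q>0$ such that, for all large $n$ and all $M,L_1>0$, some model $g_\theta(x)=u(x)+\theta J(x)$, $\theta\in\mathbb R$, satisfies (i) at $\theta=0$ and has*
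$$\Delta_2G_0\ge c_Q\,L_1\,\frac{\log n}{n}.$$

Every log-concave prior meets this hypothesis. For a fixed prior of finite scale and fixed $M,L_1$, the worst-case sensitivity is therefore of exact order $\log n/n$ in every dimension $d\ge3$.

**Remark 5.3 (Clipping and accounting).** The proof treats the $u_i$ and the Jacobians as arbitrary bounded vectors and matrices. Assumption (i) can thus be enforced by the inner clipping of [1]. The subsampling and accounting arguments of [1] use only the sensitivity, so they also carry over, with $n$ replaced by the batch size.

**Remark 5.4 (All log-concave priors).** Let $Q$ be any fixed centered log-concave prior, and put $\sigma^2=\mathbb E|Z|^2$. Then $\Delta_2G_\theta\le CL_1(M+\sigma\log^2(en))/n$ for a universal constant $C$. See Appendix B.3.

## 6 Private Wasserstein Autoencoders

Fix a log-concave prior $Q$ of scale $s$, with $\sigma^2=\mathbb E|Z|^2$. Consider the latent penalty $\mathscr L(\theta)=W_2^2(g_\theta\#P_{\mathbf X},Q)$, and put $\Delta=L_1(4M+45s\log(en))/n$.

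**Corollary 6.1.** *Suppose that (i) holds for all $\theta$ and that $\theta\mapsto\mathcal J_\theta g_\theta(x)$ is $H$-Lipschitz for all $x$. Set*
$$\beta=2L_1^2+2H(M+\sigma),\qquad F_0=(M+\sigma)^2,\qquad \alpha=\Delta\sqrt p/\mu,\qquad T=\lceil\sqrt{2\beta F_0}/\alpha\rceil.$$
*From a public $\theta_0$, run $\theta_{t+1}=\theta_t-(G_{\theta_t}+\xi_t)/\beta$ for $T$ steps, with independent $\xi_t\sim\mathcal N(0,T\Delta^2\mu^{-2}I_p)$. The trajectory is $\mu$-GDP, and*
$$\frac1T\sum_{t<T}\mathbb E|G_{\theta_t}|^2\le2\sqrt{2\beta F_0}\,\alpha+\alpha^2.$$

The leading term is of order $\sqrt p\log n/(\mu n)$. Up to the logarithm, this is the rate of noisy gradient descent on smooth finite sums [22].

The ranks in (2) can be approximated by a finite linear program.

**Proposition 6.2.** *Let $\hat Q$ be the empirical measure of $m$ independent draws from $Q$. Let $\hat R(u)$ be the mean of $Z$ given $U=u$ under an optimal plan between $P$ and $\hat Q$. With $e_m=d\,n^{3/2}/\sqrt m$ and a universal constant $C$,*
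$$\mathbb E\,\frac1n\sum_i|\hat R(u_i)-R_P(u_i)|\le Cs\,(e_m+\sqrt{e_m}).$$

Thus $m=\mathrm{poly}(n,d)$ draws estimate $G_\theta$ within $L_1s/(3n)$ with probability $3/4$. Repeat this $O(\log(1/\delta_0))$ times, and keep an estimate lying within $2L_1s/(3n)$ of a majority of the estimates. Its error is at most $L_1s/n$, except with probability $\delta_0$. Noise calibrated to $\Delta+2L_1s/n$ then gives the same privacy guarantee, with $\delta$ increased by at most $(1+e^\varepsilon)\delta_0$ per step.

**Remark 6.3 (Fairness).** Let $P_0,P_1$ be the encoded samples of two groups of public sizes. Penalizing $W_2^2(P_0,Q)+W_2^2(P_1,Q)\ge\frac12W_2^2(P_0,P_1)$ promotes statistical parity in the unsliced distance. Theorem 5.1 applies to each term, so both groups are protected.

## 7 Conclusion

For the usual continuous priors, exact Wasserstein gradients are as stable as sliced ones up to one logarithm, which is unavoidable from dimension three on. The result does not extend to two arbitrary empirical measures (Appendix A). We have not determined whether the logarithm is needed in Theorem 5.1 when $d=2$, or in Theorem 4.2. The sample size given by Proposition 6.2 is polynomial but too large for practice, and reducing it is a natural next step.

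## A Counterexample for Empirical Targets

In $\mathbb R^2$, let the target be uniform on the points $z_j=(j/n,(-1)^j)$, $1\le j\le n$. For $x\in\{0,\dots,n\}$, let $g_\theta(x)=(x/n,(-1)^x\theta)$. For $\theta$ near $0$, the unique optimal matching sorts by first coordinate.

The datasets $(1,\dots,n)$ and $(0,\dots,n-1)$ are neighbors. The first matches $x$ to $z_x$ and has derivative $-2$ at $\theta=0$. The second matches $x$ to $z_{x+1}$ and has derivative $+2$. The sensitivity is therefore at least $4$ for every $n$.

## B Proofs

### B.1 Proofs of Section 3

*Proof of Proposition 3.1.* Draw $Y\sim\zeta$ and put $Z=h_\theta(Y)$. Choose $I$ uniformly among the indices with $u_I=T_P(Z)$. Then $I$ is uniform on $\{1,\dots,n\}$ and $\mathbb E[Z\mid I]=R_P(u_I)$. The function $F(\theta')=\mathbb E|g_{\theta'}(x_I)-h_{\theta'}(Y)|^2$ is the cost of a coupling that is admissible for every $\theta'$ and optimal at $\theta$. Differentiating it gives (2). ∎

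### B.2 Proofs of Section 4

**Laguerre cells.** Fix distinct sites $u_1,\dots,u_N$. For $w\in\mathbb R^N$, let $\phi_w(z)=\max_k(\langle z,u_k\rangle+w_k)$. Let $C_k(w)$ be the set where $k$ attains the maximum, and put $a_k(w)=Q(C_k(w))$.

The maximizing index $\iota_w(z)$ is unique almost everywhere, and $z\mapsto u_{\iota_w(z)}$ is the Brenier map to $\sum_ka_k(w)\delta_{u_k}$. We write $\pi_w$ for its plan. The function $K(w)=\int\phi_w\,dQ$ is convex and $C^1$, with $\nabla K(w)=a(w)$. By Kantorovich duality, every positive probability vector equals $a(w)$ for some $w$.

Two facts follow from the definitions. First,
$$\tfrac12C_k(w)+\tfrac12C_k(v)\subset C_k\big(\tfrac{w+v}2\big).\tag{5}$$
Second, for almost every $z$,
$$\iota_w(z)=k\ne l=\iota_v(z)\quad\Longrightarrow\quad v_l-w_l>v_k-w_k.\tag{6}$$

**Approximation.** Any pair $P,P'$ is a $W_2$-limit of pairs with a common finite support, positive weights, and no larger total variation distance. Indeed, push both measures forward by the same quantizer, then mix both with a small multiple of the uniform law on its range. We use the standard fact that $P_j\to P$ in $W_2$ implies $\pi_{P_j}\to\pi_P$ weakly and $T_{P_j}\to T_P$ in $Q$-probability [24, Theorem 5.20, Corollary 5.23].

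**Lemma B.1** (Hellinger stability). *Let $Q$ be log-concave with scale $s$, and let $a=a(w)$ and $c=a(v)$ be positive. There is a coupling of $(U,Z)\sim\pi_w$ and $(U',Z')\sim\pi_v$ with $\mathbb P(U\ne U')=\mathrm{TV}(a,c)$ and*
$$\mathbb E\big[|Z-Z'|^2\mathbf 1_{U=U'}\big]\le20s^2\sum_k(\sqrt{a_k}-\sqrt{c_k})^2.$$

*Proof.* Let $(Z_k,Z_k')$ be the optimal coupling of $Q(\cdot\mid C_k(w))$ and $Q(\cdot\mid C_k(v))$, with cost $W_k^2$. Couple $U,U'$ maximally, and use $(Z_k,Z_k')$ on the event $U=U'=u_k$. When $U\ne U'$, draw $Z,Z'$ independently from their cells. Since $\min(a_k,c_k)\le\sqrt{a_kc_k}$, it suffices to bound $\sum_k\sqrt{a_kc_k}\,W_k^2$.

Write $q=e^{-V}$, with $V-\kappa|z|^2/2$ convex and $\kappa\ge0$. We use McCann's Jacobian equation [23]: if the gradient $S$ of a convex function pushes a density $f$ to a density $f'$, then $f=f'(S)\det DS$ holds $f$-almost everywhere, where $DS\succeq0$ is the Alexandrov derivative.

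Let $f,f'$ be the densities of $Z_k$ and $Z_k'=S(Z_k)$. The map $\bar S=(\mathrm{id}+S)/2$ is the gradient of a strongly convex function, so $\bar Z_k=\bar S(Z_k)$ has a density $\bar f$. Also $\det D\bar S\ge\sqrt{\det DS}$, by the arithmetic–geometric mean inequality on the eigenvalues. Hence
$$\bar f(\bar Sz)\le\sqrt{f(z)f'(Sz)}=\sqrt{\frac{q(z)q(Sz)}{a_kc_k}}\le\frac{q(\bar Sz)}{\sqrt{a_kc_k}}\,e^{-\kappa|z-Sz|^2/8}.$$
By (5), $\bar Z_k$ lies in $C_k(\frac{w+v}2)$, and these cells are essentially disjoint. For every measurable $\chi\ge0$ we obtain
$$\sum_k\sqrt{a_kc_k}\;\mathbb E\big[\chi(\bar Z_k)e^{\kappa|Z_k-Z_k'|^2/8}\big]\le\int\chi\,dQ.\tag{7}$$

In the strongly log-concave case, take $\kappa=s^{-2}$ and $\chi=1$. Since $e^x\ge1+x$,
$$\sum_k\sqrt{a_kc_k}\,W_k^2\le8s^2\Big(1-\sum_k\sqrt{a_kc_k}\Big)=4s^2\sum_k(\sqrt{a_k}-\sqrt{c_k})^2.$$

In the bounded case, take $\kappa=0$ and $\chi=(s^2-|z|^2)_+$. Put $\chi_k=\mathbb E\chi(Z_k)$, $\chi_k'=\mathbb E\chi(Z_k')$, $\alpha_k=\sqrt{a_k}$ and $\gamma_k=\sqrt{c_k}$. Then
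$$\mathbb E\chi(\bar Z_k)=\frac{\chi_k+\chi_k'}2+\frac{W_k^2}4,\qquad\int\chi\,dQ=\sum_k\alpha_k^2\chi_k=\sum_k\gamma_k^2\chi_k'.$$
So (7) becomes
$$\frac12\sum_k\alpha_k\gamma_kW_k^2\le\sum_k(\alpha_k-\gamma_k)(\alpha_k\chi_k-\gamma_k\chi_k').$$
We have $0\le\chi\le s^2$ and $|\chi_k-\chi_k'|\le2sW_k$. The $k$-th term on the right is therefore at most
$$s^2(\alpha_k-\gamma_k)^2+2s|\alpha_k-\gamma_k|\min(\alpha_k,\gamma_k)W_k\le5s^2(\alpha_k-\gamma_k)^2+\tfrac14\alpha_k\gamma_kW_k^2.$$
Absorbing the last term on the left concludes the proof. ∎

The next lemma is the key step. It splits any perturbation into a part that is small in Hellinger distance and a part that changes the assignment only on a small set.

**Lemma B.2** (Obstacle decomposition). *Let $a=a(w)$ and $a'=a(w')$ be positive, with $\mathrm{TV}(a,a')\le\tau$. For each $\lambda\in(0,1)$, there is $v$ such that $c=a(v)$ satisfies*
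$$|c_k-a_k|\le\lambda a_k\ \text{ for all }k,\qquad\mathrm{TV}(a,c)\le\tau,\qquad Q(\iota_v\ne\iota_{w'})\le2\tau/\lambda.$$

*Proof.* Let $v$ minimize
$$K(v)-\langle a,v\rangle+\lambda\sum_ka_k|v_k-w_k'|.$$
A minimizer exists, because $K-\langle a,\cdot\rangle$ is minimal at $w$ and the penalty is coercive. The optimality condition reads $c_k=(1-\lambda\sigma_k)a_k$ with $\sigma_k\in[-1,1]$, where $\sigma_k=1$ on $B_+=\{k:v_k>w_k'\}$ and $\sigma_k=-1$ on $B_-=\{k:v_k<w_k'\}$. This proves the first claim.

Let $S=\{k:c_k>a_k\}$. Then $v-w'\le0$ on $S$ and $v-w'\ge0$ outside $S$. By (6), almost no point has $\iota_{w'}\notin S$ and $\iota_v\in S$. Thus $c(S)\le a'(S)$, and
$$\mathrm{TV}(a,c)=c(S)-a(S)\le a'(S)-a(S)\le\tau.$$

It follows that $\lambda a(B_+)\le\tau$ and $\lambda a(B_-)\le\tau$. By (6) again, $\iota_v\ne\iota_{w'}$ forces $\iota_v\in B_+$ or $\iota_{w'}\in B_-$. Therefore
$$Q(\iota_v\ne\iota_{w'})\le c(B_+)+a'(B_-)\le(1-\lambda)\frac\tau\lambda+\Big(\frac\tau\lambda+\tau\Big)=\frac{2\tau}\lambda.\qquad∎$$

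*Proof of Theorem 4.1.*

**Step 1: one coupling for each $t$.** We claim that for each $t>0$, some coupling of $\pi_P$ and $\pi_{P'}$ satisfies
$$\mathbb P(U=U',\ |Z-Z'|\le t)\ge1-\tau-\tau\psi(t).\tag{8}$$
The event is closed, so (8) passes to weak limits. By approximation and tightness, it suffices to treat $\pi_w,\pi_{w'}$ with positive masses $a,a'$ and $\mathrm{TV}(a,a')\le\tau$.

We have $\sum_k(\sqrt{a_k}-\sqrt{a'_k})^2\le2\tau$. Lemma B.1 and Markov's inequality give a coupling for which the event fails with probability at most $\tau+40s^2\tau/t^2$. For $t\ge5s$ this is (8).

For $t<5s$, we also apply Lemma B.2 with $\lambda=t/(5s)$. It gives
$$\sum_k(\sqrt{a_k}-\sqrt{c_k})^2\le\sum_k\frac{(a_k-c_k)^2}{a_k}\le\lambda\sum_k|a_k-c_k|\le2\lambda\tau.$$
Couple $(U,Z)\sim\pi_w$ and $(U'',Z')\sim\pi_v$ by Lemma B.1, and set $U'=u_{\iota_{w'}(Z')}$. The failure probability is at most
$$\tau+\frac{40s^2\lambda\tau}{t^2}+\frac{2\tau}\lambda=\tau+\frac{18s\tau}t.$$
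The better of the two couplings satisfies (8).

**Step 2: densities.** If $P,P'$ have densities, then $Z=R_P(U)$ and $Z'=R_{P'}(U')$. The law of $U$ restricted to the event in (8) is dominated by $P\wedge P'$ and carried by $\{|R_P-R_{P'}|\le t\}$. Since $P\wedge P'$ has mass $1-\tau$,
$$(P\wedge P')\{|R_P-R_{P'}|>t\}\le\tau\psi(t)\quad\text{for all }t>0.\tag{9}$$

**Step 3: one coupling for all $t$.** For general $P,P'$, take a maximal coupling $(U,U')$ and an independent standard Gaussian $\xi$. Let $P_\eta,P_\eta'$ be the laws of $U+\eta\xi$ and $U'+\eta\xi$. Put $Z_\eta=R_{P_\eta}(U+\eta\xi)$ and $Z_\eta'=R_{P'_\eta}(U'+\eta\xi)$.

We have $\mathrm{TV}(P_\eta,P_\eta')\le\tau$, and the law of $U+\eta\xi$ restricted to $\{U=U'\}$ is dominated by $P_\eta\wedge P_\eta'$. So (9) gives (3) for $(U,Z_\eta),(U',Z_\eta')$.

As $\eta\to0$, take a weak limit point of $(\mathbf 1_{U=U'},U,U',Z_\eta,Z_\eta')$. The law of the first three components does not depend on $\eta$. In the limit, $(U,Z)\sim\pi_P$ and $(U',Z')\sim\pi_{P'}$. The event in (3) is open in $\{0,1\}\times\mathbb R^{4d}$, so (3) is preserved.

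Finally, integrating (3) gives
$$\mathbb E\big[|Z-Z'|\mathbf 1_{U=U'}\big]\le6s\tau+\int_{6s\tau}^{6s}\frac{18s\tau}t\,dt+\int_{6s}^\infty\frac{40s^2\tau}{t^2}\,dt\le18s\tau\log\frac e\tau.\qquad∎$$

*Proof of Theorem 4.2.* Since $|T_P-T_{P'}|\le2M$, we may assume $0<\tau\le1/20$. By approximation, we may work with $\pi_w,\pi_{w'}$, positive masses, and sites $u_1,\dots,u_N\in B(0,M)$. If $P+P'$ already has finite support, we keep that support.

**Step 1: a trace inequality.** There are a finite measure $\nu$ and a constant $\Lambda$ with the following properties.

- **(T1)** If the functions $g_k\ge0$ are smooth and bounded with bounded gradients, then $\int\operatorname{div}(\sum_kg_ku_k)\,dQ_0\le M\int\sum_kg_k\,d\nu$.
- **(T2)** If $g\ge0$ is bounded and Lipschitz with $Q(g=0)\ge1/4$, then $\int g\,d\nu\le\Lambda\int|\nabla g|\,dQ_0$.

For a domain, let $\nu$ be the surface measure of $\partial\Omega$ divided by the volume of $\Omega$. Then (T1) follows from the divergence theorem. Since $Q_0(g=0)\ge1/(4\Theta)$, (T2) follows from the trace and Poincaré inequalities in $W^{1,1}(\Omega)$.

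For the Gaussian, let $d\nu=m\,dQ_0$ with $m(z)=\max_k|\langle z,u_k\rangle|/M$. Then (T1) follows by integration by parts. The function $m$ is $1$-Lipschitz, with mean at most $\sqrt2\,\Gamma$, where $\Gamma=\sqrt{\min\{d,\log2N\}}$. If $Q_0(E)=b\le1-1/(4\Theta)$, Gaussian concentration and isoperimetry [25] give
$$\nu(E)\le b\big(\sqrt2\,\Gamma+\sqrt{2\log(1/b)}\big),\qquad\mathrm{Per}_{Q_0}(E)\ge c(\Theta)\,b\sqrt{\log(e/b)}.$$
The coarea formula yields (T2) with $\Lambda=C(\Theta)\Gamma$.

**Step 2: truncation.** Let $\omega=w'-w$ and $f=\phi_{w'}-\phi_w$. Add a constant to $w'$ so that $0$ is a $Q$-median of $f$. Write $i=\iota_w(z)$ and $j=\iota_{w'}(z)$. Then $\omega_i\le f(z)\le\omega_j$, and the laws of $i$ and $j$ are within $\tau$ in total variation.

Since $f$ is $2M$-Lipschitz, we have $Q(|f|\ge H)\le\tau$ for $H=C_0M\sqrt{\log(e/\tau)}$. Here $C_0=3\operatorname{diam}\Omega$ for a domain, and $C_0=C_0(\Theta)$ for the Gaussian, by concentration. Moreover,
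$$Q(\omega_j\ge H)\le Q(f\ge H)+\tau,\qquad Q(\omega_i\le-H)\le Q(f\le-H)+\tau.$$
Hence $-H<\omega_i\le\omega_j<H$ outside a set of mass at most $3\tau$.

Let $y$ be $\omega$ clipped to $[-H,H]$, and put $j^*=\iota_{w+y}(z)$. Outside the exceptional set, $j^*=j$ almost everywhere. Indeed, with $\ell_k=\langle z,u_k\rangle+w_k$,
$$\ell_k+y_k\le\max(\ell_k+\omega_k,\ \ell_i+\omega_i)\le\ell_j+y_j.$$
At a cost of $6M\tau$, it therefore suffices to bound $\int|u_{j^*}-u_i|\,dQ$. The laws of $i$ and $j^*$ are within $4\tau$, and
$$Q(y_{j^*}>0)\le Q(f>0)+4\tau\le0.7,\qquad Q(y_i<0)\le Q(f<0)+\tau\le0.7.\tag{10}$$

**Step 3: smoothing.** For $\eta>0$ and $t\in[0,1]$, let $p_k(z,t)$ be the probability vector proportional to $\exp((\ell_k+ty_k)/\eta)$. For a family $g=(g_k)$ independent of $(z,t)$ and an array $F=(F_{kl})$, write
$$\bar g=\sum_kp_kg_k,\qquad (\mathrm dg)_{kl}=g_k-g_l,\qquad[F]=\frac1{2\eta}\sum_{k,l}p_kp_lF_{kl}.$$
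Direct differentiation gives $\partial_t\bar g=[\mathrm dg\,\mathrm dy]$ and $\nabla\bar g=[\mathrm dg\,\mathrm du]$.

Put $\varrho=\tau H$ and $r_k=\varrho+|y_k|$. Integrating against $dQ_0\,dt$, define the finite quantities
$$I=\iint\big[|\mathrm du||\mathrm dy|\big],\qquad A=\iint\Big[\frac{(\mathrm dy)^2}{r_k+r_l}\Big],\qquad B=\iint\big[(r_k+r_l)|\mathrm du|^2\big].$$
Then $\int|\bar u(z,1)-\bar u(z,0)|\,dQ_0\le I$. By Cauchy–Schwarz, $I^2\le AB$.

**Step 4: bounding $A$.** Let $h_k=\operatorname{sign}(y_k)\log(1+|y_k|/\varrho)$. The mean value theorem gives $(\mathrm dy)^2/(r_k+r_l)\le\mathrm dh\,\mathrm dy$. Hence
$$A\le\Theta\int\big(\bar h(z,1)-\bar h(z,0)\big)\,dQ\ \xrightarrow[\eta\to0]{}\ \Theta\int(h_{j^*}-h_i)\,dQ\le8\Theta\tau\log(1+1/\tau).\tag{11}$$

**Step 5: bounding $B$.** We have $\mathrm d(ru)=\frac{r_k+r_l}2\mathrm du+\frac{u_k+u_l}2\mathrm dr$ and $|\mathrm dr|\le|\mathrm dy|$. Therefore
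$$\operatorname{div}\overline{ru}=[\langle\mathrm d(ru),\mathrm du\rangle]\ge\tfrac12\big[(r_k+r_l)|\mathrm du|^2\big]-M\big[|\mathrm du||\mathrm dy|\big].$$
By (T1), $B\le2MI+2M\iint\bar r\,d\nu\,dt$.

Write $\bar r=\varrho+\overline{y^+}+\overline{y^-}$. The function $\overline{y^+}$ is nondecreasing in $t$, and $\overline{y^-}$ is nonincreasing. As $\eta\to0$, we have $\overline{y^+}(\cdot,1)\to y^+_{j^*}$ and $\overline{y^-}(\cdot,0)\to y_i^-$ almost everywhere. By (10), for small $\eta$ and all $t$, both functions $(\overline{y^\pm}-\varrho)_+$ satisfy the hypothesis of (T2). Since $|\mathrm dy^+|+|\mathrm dy^-|=|\mathrm dy|$, we get $\iint\bar r\,d\nu\,dt\le3\varrho\,\nu(\mathbb R^d)+\Lambda I$.

Thus $I^2\le A\big(2M(1+\Lambda)I+6M\varrho\,\nu(\mathbb R^d)\big)$, which gives
$$I\le2M(1+\Lambda)A+\sqrt{6M\varrho\,\nu(\mathbb R^d)A}.$$
Let $\eta\to0$, and use (11), $\varrho=C_0M\tau\sqrt{\log(e/\tau)}$ and $Q\le\Theta Q_0$. This proves the theorem, with $C_Q\le C(\Theta)\Gamma$ in the Gaussian case. ∎

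### B.3 Proofs of Section 5

For finitely supported $P,P'$, define $\mathsf D(P,P')=\sum_u|P(u)R_P(u)-P'(u)R_{P'}(u)|$, where a term with zero mass is zero. The coupling of Theorem 4.1 gives
$$\mathsf D(P,P')\le18s\tau\log\frac e\tau+\sum_u\big|\mathbb E[Z\mathbf 1_{U=u\ne U'}]\big|+\sum_u\big|\mathbb E[Z'\mathbf 1_{U'=u\ne U}]\big|.\tag{12}$$

*Proof of Theorem 5.1.* Let the datasets differ in their first entry, and let $P,P'$ be the encoded measures. Then $\mathrm{TV}(P,P')\le1/n$. The second term of (2) changes by at most $2L_2\|T_P-T_{P'}\|_{L^1(Q)}$, which Theorem 4.2 bounds.

For the first term, put $r=s\sqrt{2\log n}\le s\log(en)/\sqrt2$. Every event $E$ of probability at least $1/n$ satisfies $|\mathbb E[Z\mid E]|\le r$. In the bounded case this holds because $r\ge s$. In the strongly log-concave case it follows from Jensen's inequality and the sub-Gaussian bound $\mathbb Ee^{\langle\xi,Z\rangle}\le e^{s^2|\xi|^2/2}$ [25]. In particular, all ranks have norm at most $r$.

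If $P\ne P'$, the event $\{U\ne U'\}$ has probability $1/n$, and on it $U=u_1$ and $U'=u_1'$. So (12) gives $\mathsf D(P,P')\le(18s\log(en)+2r)/n$, which also holds if $P=P'$. Removing the first point from each measure yields
$$\frac1n\sum_{i\ge2}|R_P(u_i)-R_{P'}(u_i)|\le\mathsf D(P,P')+\frac{2r}n.$$
The summand $i=1$ in (2) changes by at most $4L_1(M+r)/n$. In total, the first term changes by at most
$$\frac{L_1}n\big(4M+12r+36s\log(en)\big)\le\frac{L_1}n\big(4M+45s\log(en)\big).\qquad∎$$

*Proof of Remark 5.4.* Borell's lemma [25] gives $Q(|z|>t)\le2e^{-ct/\sigma}$ for a universal $c>0$. So for $r=C\sigma\log(en)$ and $B=B(0,r)$, we have $Q(B^c)\le1/n$ and $\int_{B^c}|z|\,dQ\le r/n$. All ranks then have norm at most $2r$.

The measure $\tilde Q=Q(\cdot\mid B)$ has scale $r$. The maps $T_P,T_{P'}$ are its Brenier maps to measures $\tilde P,\tilde P'$ with $\mathrm{TV}(\tilde P,\tilde P')\le3/n$. Applying (12) with prior $\tilde Q$ gives
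$$\mathsf D(P,P')\le\mathsf D(\tilde P,\tilde P')+2r/n\le C'r\log(en)/n.$$
The rest of the previous proof applies. ∎

*Proof of Theorem 5.2.* We construct nested thin regions through which the displaced mass $1/n$ must travel back and forth, on the order of $\log n$ times.

**Step 1: successive cuts are limits of Laguerre cells.** Fix nonzero vectors $v_1,\dots,v_{N-1}$ and $N$ positive masses summing to one. Starting from $\mathbb R^d$, cut off at step $j$ the part $E_j$ of the remaining region where $\langle z,v_j\rangle>t_j$. Choose $t_j$ so that $E_j$ has the $j$-th mass, and let $E_N$ be the final remainder.

Place these masses at the sites $u_j=\eta^jv_j$ for $j<N$, and $u_N=0$. Let $Q_j^\eta$ be the restriction of $Q$ to the optimal cell of $u_j$, and let $(Q_j)$ be a weak limit point as $\eta\to0$. For $j<l$, monotonicity gives $\langle z-z',u_j-u_l\rangle\ge0$ for $Q_j^\eta\otimes Q_l^\eta$-almost every $(z,z')$. Dividing by $\eta^j$ and passing to the limit gives $\langle z-z',v_j\rangle\ge0$ for $Q_j\otimes Q_l$-almost every pair.

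Since $\sum_jQ_j=Q$ has a density, induction on $j$ shows that $Q_j=Q|_{E_j}$. First moments also converge, because $Q_j^\eta\le Q$.

**Step 2: the first partition.** Fix a small absolute constant $\rho>0$. Choose a cube on a neighborhood of which the density is positive and varies by a factor of at most $1+\rho$. Isolate it by $2d$ initial cuts, moving each face by $o(1)$ so that every piece has mass in $\frac1n\mathbb Z$. Rescale the coordinates so that the resulting box is $F_0=[0,1]^d$. The density on $F_0$ then lies in $[q_0,(1+\rho)q_0]$. Both $q_0$ and the original side lengths are bounded below independently of $n$.

Let $K$ be the largest integer with $q_0\rho^{K+1}\ge2/n$, so that $K\asymp\log n$. Put
$$D(a,b,c)=\{z\in F_0:\ z_2\le a,\ z_3\le bz_1+c\}.$$
Set $(b_0,c_0)=(0,1)$ and $b_k=\rho^k$ for $k\ge1$. For indices up to $K$, define
$$F_{2k-1}=D(a_k,b_{k-1},c_{k-1}),\qquad F_{2k}=D(a_k,b_k,c_k).$$
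Raising $a_k$ by $\rho^k$ in $F_{2k-1}$ adds mass at least $1/n$. So does raising $c_k$ by $\rho^{k+1}$ in $F_{2k}$, provided $a_k\ge\rho^k$. By continuity, we can successively choose $a_k\in[\rho^k,2\rho^k]$ and $c_k\in[\rho^{k+1},2\rho^{k+1}]$ so that every $Q(F_j)$ lies in $\frac1n\mathbb Z$. Each $F_j$ is obtained from $F_{j-1}$ by one cut.

**Step 3: the neighboring partition.** Keep the slopes $b_k$. We successively choose offsets $a_k'\in[a_k,3\rho^k]$ and $c_k'\in[c_k,3\rho^{k+1}]$ so that the corresponding regions $F_j'\supset F_j$ satisfy $Q(F_j'\setminus F_j)=1/n$ for $1\le j\le K$. For $j=1$ this is possible by Step 2.

For $j\ge2$, the set $F_j'\setminus F_j$ consists of an inherited part $O_j$ and a new slab $S_j$. Within $F_0$, they are
$$O_{2k}=\{a_k<z_2\le a_k',\ z_3\le b_kz_1+c_k\},\qquad S_{2k}=\{z_2\le a_k',\ c_k<z_3-b_kz_1\le c_k'\},$$
$$O_{2k+1}=\{z_2\le a_{k+1},\ c_k<z_3-b_kz_1\le c_k'\},\qquad S_{2k+1}=\{a_{k+1}<z_2\le a_{k+1}',\ z_3\le b_kz_1+c_k'\}.$$
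The ratios $a_{k+1}/a_k$ and $(b_k/2+c_k)/(b_{k-1}/2+c_{k-1})$ are at most $2\rho$. So the volume of $O_j$ is at most $2\rho$ times that of $F_{j-1}'\setminus F_{j-1}$, and $Q(O_j)\le3\rho/n$. The new offset can therefore be chosen in its allowed range so that $Q(S_j)=1/n-Q(O_j)$.

The cross-sectional volume of $S_{2k}$ does not depend on $z_1$. That of $S_{2k+1}$ is proportional to $z_1+O(\rho)$. Thus, for $j\ge2$,
$$m_j:=n\int_{F_j'\setminus F_j}z_1\,dQ=\begin{cases}1/2+O(\rho),&j\text{ even},\\2/3+O(\rho),&j\text{ odd},\end{cases}$$
with absolute implied constants.

**Step 4: the gradients.** The two partitions use the same normals. Their masses agree, except that $F_0\setminus F_1$ loses $1/n$ and $F_K$ gains $1/n$. They therefore define neighboring datasets, whose entries are cell labels with the corresponding multiplicities.

For $3\le j\le K$, the integral of $z_1$ over the cell $F_{j-1}\setminus F_j$ changes by $(m_{j-1}-m_j)/n$. For small $\rho$, this has absolute value at least $1/(10n)$. Return to the original coordinates, and let $u(x)$ be the sites of Step 1. Set $J(x)=L_1\operatorname{sign}(m_{j-1}-m_j)e_1$ on these cells, and $J(x)=0$ on all others.

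By (2) and Step 1, as $\eta\to0$ the absolute difference of the gradients tends to at least $2L_1\ell(K-2)/(10n)$, where $\ell$ is the first side length of the box. Taking $\eta$ small also ensures $|u|\le M$. ∎

### B.4 Proofs of Section 6

*Proof of Corollary 6.1.* Privacy follows from Theorem 5.1 and Lemma 2.1. The majorant $F$ of Proposition 3.1 at $\theta_t$ has a $\beta$-Lipschitz gradient. Hence
$$\mathbb E\mathscr L(\theta_{t+1})\le\mathbb E\mathscr L(\theta_t)-\frac1{2\beta}\mathbb E|G_{\theta_t}|^2+\frac{T\alpha^2}{2\beta}.$$
Summing over $t$ and using $0\le\mathscr L\le F_0$ bounds the average of $\mathbb E|G_{\theta_t}|^2$ by $2\beta F_0/T+T\alpha^2$. The choice of $T$ gives the claim. ∎

*Proof of Proposition 6.2.* Let $u_1,\dots,u_N$, with $N\le n$, be the distinct atoms of $P$. By linear programming duality, there is $w$ such that the part $\hat Q_k$ of $\hat Q$ assigned to $u_k$ satisfies
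$$\mathbf 1_{\operatorname{int}C_k(w)}\hat Q\le\hat Q_k\le\mathbf 1_{C_k(w)}\hat Q.$$

For each $k$, the closed cells are intersections of $N-1$ half-spaces with fixed normals, and so are the open cells. Each of these families has VC dimension less than $N$. Indeed, given $N$ points, choose an extreme one for each normal. Any member that contains the chosen points contains all $N$.

The functions $f=1$ and $f=z_l^\pm/s$ are nonnegative with $\|f\|_{L^2(Q)}\le1$. For each of them, the maximal inequality for VC classes [26, Theorems 2.6.7 and 2.14.1] gives
$$\mathbb E\sup_E\Big|\int_Ef\,d(\hat Q-Q)\Big|\le C\sqrt{n/m},$$
where $E$ ranges over either family.

Put $\tilde P=\sum_ka_k(w)\delta_{u_k}$ and $\tau=\mathrm{TV}(P,\tilde P)$. Summing over cells and coordinates gives
$$\mathbb E\tau\le Ce_m/d,\qquad\mathbb E\sum_u|P(u)\hat R(u)-\tilde P(u)R_{\tilde P}(u)|\le Cse_m.$$
Since $\mathbb E|Z|^2\le ds^2$, (12) and Cauchy–Schwarz give
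$$\mathsf D(P,\tilde P)\le18s\tau\log(e/\tau)+2s\sqrt{d\tau}\le Cs\sqrt{d\tau}.$$
The triangle inequality and Jensen's inequality complete the proof. ∎
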